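# Positivity Needs Superlinearly Many Fourier Coefficients to Determine All Sparse Measures on the Two-Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative measure on the circle with at most $k$ atoms is the only nonnegative measure having its $2k+1$ lowest Fourier coefficients. For this reason, linear programming recovers sparse nonnegative signals from a number of Fourier data proportional to the sparsity. We ask whether some choice of frequencies does the same for images.

On the torus, none does. Suppose that $d$ integer frequencies determine every nonnegative measure with at most $k$ atoms on $\mathbf T^m$, $m\ge2$, among all nonnegative measures. We prove that $d\ge c\,k(\log\log k)^{1/3}$ for large $k$. The same bound holds for linear programming on the $N\times N$ grid, $N$ a power of two, with $\min(k,N^2/k)$ inside the logarithms, once that quantity is large. On $\mathbf T^2$, $O(k\log k)$ frequencies suffice, and the exact order remains open.

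The proof rests on an inverse theorem, valid on every finite abelian group and every torus. If a symmetric set of $d\ge k$ frequencies containing $0$ has this uniqueness property, then it has at least $e^{-120d/k}d^3$ additive quadruples. Recovery at a linear rate therefore requires additive structure. In two dimensions, such structure forces aliasing on a suitable subgroup.

In contrast, $4k+1$ frequencies determine almost every nonnegative $k$-atomic measure on $\mathbf T^2$. So the costs of neighborliness and of weak neighborliness differ there by an unbounded factor.

**Key Words and Phrases:** Neighborly Polytopes. Trigonometric Moment Problem. Partial Fourier Matrices. Linear Programming. Additive Energy. Aliasing.

## 1 Introduction

Let $x_0\ge0$ be a signal on a finite abelian group $G$ with $n$ elements. We observe $y=Ax_0$, the Fourier coefficients of $x_0$ on a set $\Omega$ in the dual group $\hat G$, and try to recover the signal by solving

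$$(LP)\qquad \min 1'x\ \text{ subject to } y=Ax,\quad x\ge0.$$

We may choose $\Omega$ freely. How large must it be if $(LP)$ is to recover every $x_0$ with at most $k$ nonzeros?

Throughout, a *frequency set* is a finite set $\Omega\subset\hat G$ with $0\in\Omega$ and $\Omega=-\Omega$. Its size $d$ is the number of real equations. This convention costs little: if $(LP)$ succeeds with a set $\Omega$, it succeeds with $\Omega\cup-\Omega\cup\{0\}$. Once $0\in\Omega$, the objective is constant on the feasible set, so success means that $x_0$ is the only feasible point.

That property also makes sense on the torus $\mathbf T^m=\mathbf R^m/\mathbf Z^m$. We call $\Omega$ *$k$-neighborly on $G$* if every nonnegative measure supported on at most $k$ points is the only nonnegative measure having its Fourier coefficients on $\Omega$. For finite $G$, Theorem 1 of Donoho and Tanner [9] explains the name: the property holds exactly when the columns of $A$ are the $n$ vertices of a $k$-neighborly polytope. Let $D(G,k)$ be the least size of a $k$-neighborly frequency set.

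In one dimension the answer goes back to Carathéodory [4] and Gale [12]; see also [8, 11] and [9, Corollary 1.2]. The set $\{-k,\dots,k\}$ is $k$-neighborly on the circle, so

$$D(\mathbf T,k)\le2k+1,\qquad D(\mathbf Z_n,k)\le 2k+1. \tag{1.1}$$

Our main result is that no such linear bound holds for the two-dimensional discrete Fourier transform.

**Theorem 1** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. Let $N$ be a power of two, and suppose that $\Delta=\min(k,N^2/k)\ge\Delta_0$. Then*

$$D(\mathbf Z_N^2,k)\ \ge\ c\,k\,(\log\log\Delta)^{1/3}.$$

Some arithmetic hypothesis on the grid is unavoidable. The $N\times(N+1)$ grid is a cyclic group, so (1.1) applies to it. In the continuum there is no grid to choose.

**Corollary 1.1** *For every $m\ge2$ and $k\ge\Delta_0$,*

$$D(\mathbf T^m,k)\ \ge\ c\,k\,(\log\log k)^{1/3}.$$

*In the other direction, $D(\mathbf T^2,k)\le 2k\log k+4k+1$ for every $k\ge 1$.*

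Thus the circle is the only torus on which positivity determines all $k$-atomic measures from $O(k)$ Fourier coefficients.

Earlier work in several variables concerns upper bounds. The multivariate Prony method of Kunis, Peter, Römer and von der Ohe [15] uses a full cube of frequencies. The closest work is by Diederichs, Kolountzakis and Papageorgiou [7], who showed that $O(k\log^{m-1}k)$ coefficients distinguish $k$-atomic measures on $\mathbf T^m$ from each other. The upper bound in Corollary 1.1 adapts their argument. On finite grids, random frequency sets succeed with $k$ times a power of $\log n$ coefficients [19].

Two kinds of superlinear lower bounds are known, and neither applies here. For signals of both signs, $\ell^1$ minimization needs on the order of $k\log(n/k)$ equations with any matrix [10, 16]. That bound depends on central symmetry, and (1.1) shows that it fails under positivity. For *random* frequency sets, Dirac combs force a logarithmic factor by a coupon-collector argument [2, 3], which says nothing about designed sets. To our knowledge, only bounds linear in $k$ were known for arbitrary frequency sets on a fixed torus.

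### 1.1 Additive Structure

The frequencies in (1.1) form an arithmetic progression. The first half of our proof shows that some such structure is necessary. The *additive energy* of a finite set $S$ in an abelian group is

$$\mathcal E(S)=\#\{(s_1,s_2,s_3,s_4)\in S^4: s_1+s_2=s_3+s_4\}.$$

It is at most $|S|^3$, and it has this order for a progression.

**Theorem 2** *Let $G$ be a finite abelian group or a torus. Let $\Omega$ be a $k$-neighborly frequency set of size $d$, with $1\le k\le d$. Then*

$$\mathcal E(\Omega)\ge e^{-120\,d/k}\,d^3,\qquad\text{that is,}\qquad d\ \ge\ \frac{k}{120}\,\log\frac{d^3}{\mathcal E(\Omega)}.$$

The ratio $d^3/\mathcal E(\Omega)$ plays the role that the undersampling ratio $n/d$ plays for Gaussian matrices. The bound holds for each individual frequency set.

**Corollary 1.2** *Let $\Omega$ be $k$-neighborly on a finite abelian group or a torus, with $d\ge2$ and $\mathcal E(\Omega)\le d^{3-\epsilon}$ for some $\epsilon>0$. Then $k\le120\,d/(\epsilon\log d)$.*

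On the circle we obtain a partial converse to Carathéodory's theorem.

**Corollary 1.3** *Let $\Omega\subset\mathbf Z$ be $k$-neighborly on $\mathbf T$, with $d\le Lk$. Then at least $d/C$ of its elements lie in one generalized arithmetic progression of rank at most $C$ and size at most $Cd$, where $C$ depends only on $L$.*

### 1.2 Weak Neighborliness

Donoho and Tanner [9] distinguish recovery of all sparse vectors from recovery of most. For Fourier data in two dimensions, these requirements lead to different orders of growth.

**Corollary 1.4** *Let $N\ge k^3$ be a power of two, with $k\ge\Delta_0$. On $\mathbf Z_N^2$, there is a frequency set of size at most $4k+1$ for which $(LP)$ succeeds on all but a fraction $1/(2k)$ of the supports of size $k$. Success on all supports requires at least $c\,k(\log\log k)^{1/3}$ frequencies.*

### 1.3 Contents

Section 2 shows that the point spread function of a neighborly set is large at many points. Section 3 converts this into aliasing and proves Theorem 1. Section 4 derives Theorem 2 and the corollaries. Section 5 discusses the limits of the result. The Appendix records the facts that we use from additive combinatorics.

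## 2 Neighborliness and the Point Spread Function

### 2.1 Preliminaries

Let $G$ be finite, with $n$ elements, and let $e_\omega$ be the character with frequency $\omega$. Write $\langle f\rangle=n^{-1}\sum_t f(t)$. Norms, convolutions and Fourier coefficients of functions on $G$ all use this average. The unit mass at $z$ is the function $\delta_z=n1_{\{z\}}$. Logarithms are natural.

For a frequency set $\Omega$ of size $d$, put

$$K=\sum_{\omega\in\Omega}e_\omega,\qquad \kappa=K/d,\qquad Pf=K*f.$$

The *point spread function* $\kappa$ is real and even, and

$$|\kappa|\le\kappa(0)=1,\qquad\|\kappa\|_2^2=1/d. \tag{2.1}$$

The operator $P$ is the orthogonal projection onto the $d$-dimensional space $V$ of real functions with spectrum in $\Omega$. We have $P1=1$ and $\|P\delta_z\|_2=\sqrt d$. Also $\|f\|_\infty\le\sqrt d\,\|f\|_2$ for $f\in V$.

If $H$ is a subgroup, let $\Omega_H\subset\hat H$ be the set of distinct restrictions to $H$ of the characters in $\Omega$. Two frequencies *alias* on $H$ if their restrictions agree.

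**Lemma 2.1** *Let $\Omega$ be $k$-neighborly on $G$.*

[a] *Every nonzero real $\sigma$ with $P\sigma=0$ is negative at more than $k$ points.*

[b] *$d\ge\min(n,2k+1)$.*

[c] *$\Omega_H$ is $k$-neighborly on each subgroup $H$. This also holds for finite subgroups of a torus.*

**Proof.** In [a], the positive and negative parts of $\sigma$ are distinct nonnegative functions with the same data. For [b], suppose that $d<n$. Some nonzero $\sigma\in\ker P$ is supported on at most $d+1$ points, and [a], applied to $\pm\sigma$, gives $d+1\ge2k+2$. For [c], regard measures on $H$ as measures on $G$. $\square$

Here is the inverse theorem in the form that we need.

**Theorem 3** *Let $\Omega$ be $k$-neighborly on the finite group $G$, with $1\le k\le d$. Put*

$$L=d/k,\qquad\eta=2^{-27}L^{-3},\qquad B=\{t\in G:|\kappa(t)|\ge\eta\}.$$

*Then $|B|\ge e^{-45L}\,n/d$.*

If $B$ is smaller, we will construct a function violating Lemma 2.1[a]. A random construction gives an approximate solution of $P\sigma=0$, and a correction makes it exact. We begin with the correction.

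### 2.2 Exact Correction

The first lemma is Maurey's empirical method [17].

**Lemma 2.2** *For every real $f$ and integer $p\ge1$, there is a real $\psi$ supported on at most $p$ points with*

$$\|P(f-\psi)\|_2\le\|f\|_1\sqrt{d/p}.$$

**Proof.** Assume that $f\ne0$. Choose $z$ with probability proportional to $|f(z)|$, and let $Y=\|f\|_1\operatorname{sign}(f(z))\,\delta_z$. Then $\mathbf EY=f$ and $\|PY\|_2^2=d\|f\|_1^2$. The average $\psi$ of $p$ independent copies of $Y$ has $\mathbf E\|P(f-\psi)\|_2^2\le d\|f\|_1^2/p$. $\square$

The next proof alternates truncation with a random choice, in the manner of de Leeuw, Kahane and Katznelson [6].

**Lemma 2.3 (Correction).** *Let $f\in V$ satisfy $\|f\|_2^2\le2^{-12}k/d$. There is a real $\phi$ with $P\phi=f$ such that $|\phi|\le1/2$ outside a set of at most $k/2$ points.*

**Proof.** We prove the following statement by induction on $j\ge0$. If $\alpha>0$, $f\in V$ and

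$$\|f\|_2\le\frac{\alpha2^j}{8\sqrt d},$$

then $f=P\phi$ for some $\phi$ with $|\phi|\le\alpha$ outside a set of at most $\sum_{i=1}^j4^i$ points.

For $j=0$, take $\phi=f$. For $j\ge1$, write $f=f'+f''$, where $f'=f\,1_{\{|f|\le\alpha/2\}}$. Then $\|f''\|_1\le2\|f\|_2^2/\alpha$. Lemma 2.2 gives $\psi$ supported on at most $4^j$ points such that $f_1=P(f''-\psi)$ obeys

$$\|f_1\|_2\le\frac2\alpha\cdot\frac{\alpha^24^j}{64d}\cdot\frac{\sqrt d}{2^j}=\frac{(\alpha/2)\,2^{j-1}}{8\sqrt d}.$$

Apply the induction hypothesis to $f_1$, with $\alpha/2$ and $j-1$, to get $\phi_1$. Then $\phi=f'+\psi+\phi_1$ has the required properties.

Now take $\alpha=1/2$ and the least $j\ge0$ with $4^j\ge k/16$. The hypothesis of the lemma implies the required norm bound. If $j=0$, there are no exceptional points. Otherwise $4^j<k/4$, and there are fewer than $k/3$. $\square$

### 2.3 Proof of Theorem 3

Put $\beta=d|B|/n$, and suppose that $\beta<e^{-45L}$. Since $0\in B$, this implies $n>d\ge k$. Define

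$$s=k/8,\qquad\lambda=2d/s=16L,\qquad u=2K/s=\lambda\kappa.$$

Split $u=v+w$, where $v=u1_B$. All three functions are even, and $|w|\le\lambda\eta\le1$. From (2.1),

$$s\|u\|_2^2=2\lambda,\qquad s\|v\|_2^2\le2\lambda\beta,\qquad s\|v\|_1\le2\beta. \tag{2.2}$$

*The random construction.* Let $Z$ be a random multiset in which the points of $G$ have independent Poisson multiplicities of mean $s/n$. Sums and products over $Z$ count multiplicity. For every real function $F$,

$$\mathbf E\prod_{z\in Z}(1+F(z))=e^{s\langle F\rangle}. \tag{2.3}$$

Put

$$\mu=\frac1s\sum_{z\in Z}\delta_z,\qquad h(t)=e^{-s\langle w\rangle}\prod_{z\in Z}\bigl(1+w(t-z)\bigr),\qquad \ell_F(t)=\sum_{z\in Z}F(t-z)-s\langle F\rangle.$$

Then $h\ge0$ and $\ell_u=2P\mu-2\in V$. We will show that the positive function $1+h$ and the sparse function $2\mu$ have nearly the same data. Write $h=1+\ell_w+g$. Since $\ell_u=\ell_v+\ell_w$, the discrepancy is

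$$f:=P(1+h-2\mu)=Pg-P\ell_v. \tag{2.4}$$

*The covariance.* Let $R=s\,w*w$. For a real parameter $\theta$, let $h_\theta$ be defined like $h$, with $\theta w$ in place of $w$. By (2.3),

$$\mathbf E\,h_\theta(t)h_{\theta'}(t')=\exp\{\theta\theta'R(t-t')\}.$$

We have $h_0=1$, and the derivative of $h_\theta$ at $\theta=0$ is $\ell_w$. It follows that $\mathbf Eh(t)=1$, $\mathbf E\ell_w(t)=0$, and

$$\mathbf E\,h(t)\ell_w(t')=\mathbf E\,\ell_w(t)\ell_w(t')=R(t-t').$$

Hence $\mathbf E\,g(t)g(t')=(e^R-1-R)(t-t')$. Because $P$ is an orthogonal projection with kernel $K$,

$$\mathbf E\|Pg\|_2^2=\bigl\langle K\,(e^R-1-R)\bigr\rangle. \tag{2.5}$$

*Three bounds on $R$.* First, Cauchy–Schwarz and (2.2) give $|R|\le2\lambda$ everywhere.

Second, $K*K=K$ gives $s\,u*u=2u$, so $R=2u-s\,v*(u+w)$. Outside $B$ we therefore have

$$|R|\le2\lambda\eta+2s\|v\|_2\|u\|_2\le2\lambda\eta+4\lambda\sqrt\beta\le1.$$

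Third, $s|\hat w|\le s|\hat u|+s\|v\|_1\le2+2\beta\le4$ at every frequency. By Parseval's identity,

$$\|R\|_2^2\le16\|w\|_2^2\le16\lambda^2/d.$$

*The size of the discrepancy.* Outside $B$ we have $|K|\le\eta d$ and $0\le e^R-1-R\le R^2$. On $B$ we have $|K|\le d$ and $0\le e^R-1-R\le e^{2\lambda}$. So (2.5) gives

$$\mathbf E\|Pg\|_2^2\le16\lambda^2\eta+\beta e^{2\lambda}.$$

Also $\mathbf E\|P\ell_v\|_2^2\le\mathbf E\|\ell_v\|_2^2=s\|v\|_2^2\le2\lambda\beta$. By (2.4),

$$\mathbf E\|f\|_2^2\le32\lambda^2\eta+4\beta e^{2\lambda}\le\frac{2^{-14}}L+4e^{-13L}\le\frac{2^{-13}}L.$$

The last step uses $2^{16}L\le e^{13L}$ for $L\ge1$.

*The contradiction.* By Markov's inequality, $\|f\|_2^2>2^{-12}/L$ has probability at most $1/2$, and $|Z|>k/2$ has probability at most $1/4$. Fix an outcome in which neither occurs. Take $\phi$ from Lemma 2.3, and set

$$\sigma=1+h-2\mu-\phi.$$

Then $P\sigma=0$, and $\sigma\ge1/2$ outside a set of at most $k$ points. Since $n>k$, $\sigma$ is nonzero. This contradicts Lemma 2.1[a]. $\square$

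For later use, note that $L\ge1$ implies

$$\eta^4e^{-45L}=2^{-108}L^{-12}e^{-45L}\ge e^{-120L}. \tag{2.6}$$

## 3 Aliasing

Restriction to a subgroup preserves neighborliness, but it can reduce the number of frequencies. We will find a large subgroup on which a definite fraction of the frequencies is lost, and then repeat. Each step is a density increment of the kind introduced by Roth [18], applied to the set $B$.

In Sections 3.1 and 3.2 we keep the hypotheses and notation of Theorem 3, and write $M=n/d$.

### 3.1 Basic Insights

The first insight is that $B$ has nearly maximal additive energy.

**Lemma 3.1** *We have $e^{-45L}M\le|B|\le\eta^{-2}M$ and $\mathcal E(B)\ge e^{-120L}|B|^3$.*

**Proof.** The bounds on $|B|$ come from Theorem 3 and (2.1). Let $b=1_B\operatorname{sign}(\kappa)$. Then

$$\frac1d\sum_{\omega\in\Omega}\hat b(\omega)=\langle b\kappa\rangle\ge\eta|B|/n.$$

By orthogonality of characters and Hölder's inequality,

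$$\frac{\mathcal E(B)}{n^3}\ \ge\ \frac1{n^3}\sum_{t_1+t_2=t_3+t_4}\ \prod_{i=1}^4b(t_i)\ =\ \sum_{\omega\in\hat G}|\hat b(\omega)|^4\ \ge\ d\Bigl(\frac{\eta|B|}n\Bigr)^4.$$

So $\mathcal E(B)\ge\eta^4(|B|/M)|B|^3$, and (2.6) applies. $\square$

The second insight is that $B$ can be dense in a coset only if many frequencies alias.

**Lemma 3.2** *Suppose that a coset $C$ of a subgroup $H$ satisfies*

$$\frac{|B\cap C|}{|C|}>\frac4{\eta^2d}. \tag{3.1}$$

*Then $|\Omega_H|\le(1-\eta/4)\,d$.*

**Proof.** Let $\Omega'$ consist of the frequencies that alias on $H$ with no other member of $\Omega$, and put $\kappa'=d^{-1}\sum_{\omega\in\Omega'}e_\omega$. These characters are orthogonal on $C$, so the mean of $|\kappa'|^2$ over $C$ is at most $1/d$.

If $|\Omega\setminus\Omega'|\le\eta d/2$, then $|\kappa'|\ge\eta/2$ on $B$, and (3.1) makes that mean exceed $1/d$. Hence more than $\eta d/2$ frequencies lie in aliasing classes of size at least two. Restriction removes at least half of them. $\square$

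### 3.2 A Dense Coset

This is where the second dimension enters. The group $\mathbf Z_q^2$ has $q^2$ characters, yet none has order above $q$. So we can search among many more than $M$ characters, each with a kernel of index much smaller than $M$.

**Lemma 3.3** *There is an absolute constant $C_1>0$ with the following property. Suppose that $M\ge\exp\exp(C_1L)$. Let $q$ be the power of two with $M^{2/3}/2<q\le M^{2/3}$, and suppose that there is a surjective homomorphism $\pi:G\to\mathbf Z_q^2$. Then $G$ has a subgroup $H$ of index at most $q$ with*

$$|\Omega_H|\le(1-\eta/4)\,d.$$

**Proof.** Apply Lemma A.2 of the Appendix to $B$, using Lemma 3.1. With $Q=e^{120C_0L}$, where $C_0$ is absolute, we get $S\subset B$ such that

$$|S|\ge|B|/Q,\qquad|jS|\le Q^2j^{Q^5}|S|\quad(j\ge1). \tag{3.2}$$

Here $jS$ is the $j$-fold sumset. Let $\Lambda$ be the least power of two with

$$\Lambda>16\,Q\,\eta^{-2}e^{45L}. \tag{3.3}$$

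*Many characters are nearly constant on $S$.* We use the method of Green and Ruzsa [14] for passing from slow growth to large Fourier coefficients. For a frequency $\xi$ of $\mathbf Z_q^2$, put

$$\gamma(\xi)=\frac1{|S|}\sum_{t\in S}e_\xi(\pi t),\qquad\Gamma=\{\xi:|\gamma(\xi)|>1-\Lambda^{-2}\}.$$

Take $j=\lceil\Lambda^2\log q\rceil$. The sum of the images of $j$ independent uniform points of $S$ takes at most $|jS|$ values. Two independent such sums therefore agree with probability at least $1/|jS|$. By Parseval's identity,

$$\frac{q^2}{|jS|}\le\sum_\xi|\gamma(\xi)|^{2j}\le|\Gamma|+q^2e^{-2j/\Lambda^2}\le|\Gamma|+1.$$

Using (3.2) and $|S|\le\eta^{-2}M$, we obtain

$$|\Gamma|+1\ \ge\ \frac{\eta^2M^{1/3}}{4Q^2j^{Q^5}}. \tag{3.4}$$

Each of $Q^5$, $\Lambda$ and $\eta^{-1}$ is at most $e^{C_2L}$ for an absolute constant $C_2$. If $C_1\ge2C_2$, each is at most $\sqrt{\log M}$. Then $j\le2\log^2M$, and

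$$\log\bigl(4Q^2j^{Q^5}\eta^{-2}(\Lambda^2+2)\bigr)=O\bigl(\sqrt{\log M}\,\log\log M\bigr)$$

with an absolute implied constant. Since $\log M\ge e^{C_1}$, this is below $\frac13\log M$ when $C_1$ is large enough. Then (3.4) gives $|\Gamma|>\Lambda^2$.

*One of them has large order.* All orders in $\mathbf Z_q^2$ are powers of two, and at most $\Lambda^2$ characters have order dividing $\Lambda$. So some $\xi\in\Gamma$ has order $\tau$ with $\Lambda<\tau\le q$. The character $\chi=e_\xi\circ\pi$ maps $G$ onto the $\tau$-th roots of unity. Let $H$ be its kernel, which has index $\tau$.

*One coset is dense.* Since $\xi\in\Gamma$, there is a unit complex number $\zeta$ such that the mean of $|\chi-\zeta|^2$ over $S$ is at most $2/\Lambda^2$. Hence $|\chi-\zeta|\le2/\Lambda$ on at least half of $S$. These values lie in an arc occupying a fraction at most $1/\Lambda$ of the circle. That arc contains at most $\tau/\Lambda+1\le2\tau/\Lambda$ of the $\tau$-th roots of unity.

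Some coset $C$ of $H$ thus contains at least $\Lambda|S|/(4\tau)$ points of $S$. As $|C|=n/\tau$,

$$\frac{|B\cap C|}{|C|}\ge\frac{\Lambda|S|}{4n}\ge\frac{\Lambda e^{-45L}}{4Qd}>\frac4{\eta^2d},$$

by (3.2), Lemma 3.1 and (3.3). Now apply Lemma 3.2. $\square$

### 3.3 Proof of Theorem 1

Let $\Omega$ be $k$-neighborly on $\mathbf Z_N^2$. If $N>k$, restrict to the subgroup $\mathbf Z_{N'}^2$, where $N'$ is the power of two in $(k/2,k]$. By Lemma 2.1[c], we may therefore assume that

$$N\le k,\qquad N^2/k\ge\Delta/4>1.$$

We construct subgroups $\mathbf Z_N^2=G_0\supset G_1\supset\cdots$. Put

$$n_i=|G_i|,\qquad d_i=|\Omega_{G_i}|,\qquad L_i=d_i/k,\qquad M_i=n_i/d_i.$$

We will maintain $n_i\ge k$. By Lemma 2.1, $\Omega_{G_i}$ is then $k$-neighborly and $L_i\ge1$.

Stop if $M_i<\exp\exp(C_1L_i)$. Otherwise, write $G_i\cong\mathbf Z_a\times\mathbf Z_b$, where $a\le b\le N$ are powers of two. Since $N\le k\le d_i$,

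$$a\ge n_i/N\ge M_i.$$

So $G_i$ maps onto $\mathbf Z_q^2$ for every power of two $q\le M_i$, and Lemma 3.3 applies. Let $G_{i+1}$ be the subgroup it provides. Its index in $G_i$ is at most $M_i^{2/3}$, so

$$n_{i+1}\ge d_i\ge k,\qquad M_{i+1}\ge M_i^{1/3}.$$

Moreover, $L_{i+1}\le(1-2^{-29}L_i^{-3})L_i$, which implies

$$L_{i+1}^3\le L_i^3-2^{-29}.$$

The construction therefore stops at an index $I\le2^{29}L_0^3$. At that index,

$$3^{-I}\log M_0\le\log M_I<e^{C_1L_I}\le e^{C_1L_0}.$$

Hence $\log M_0\le\exp(C_3L_0^3)$ for an absolute constant $C_3$. Finally, $\Delta/4\le N^2/k=M_0L_0$ and $L_0\ge1$. It follows that $\log\log\Delta\le C_4L_0^3$, with $C_4$ absolute. Since $|\Omega|\ge kL_0$, the theorem follows. $\square$

## 4 Corollaries

### 4.1 Additive Structure

**Proof of Theorem 2.** For finite $G$, Theorem 3 and (2.6) give

$$\mathcal E(\Omega)=\langle K^4\rangle\ge(\eta d)^4\,\frac{|B|}n\ge e^{-120L}d^3.$$

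For $G=\mathbf T^m$, restrict to the subgroup $\mathbf Z_N^m$ with $N>4\max_{\omega\in\Omega}\|\omega\|_\infty$. This preserves the size of $\Omega$, its energy and its neighborliness. $\square$

In Corollary 1.2, the hypothesis excludes $\Omega=\hat G$, whose energy is $d^3$. Lemma 2.1 then gives $k\le d$, and Theorem 2 applies.

In Corollary 1.3 we again have $k\le d$, so $\mathcal E(\Omega)\ge e^{-120L}d^3$. Lemma A.1[a] gives $S\subset\Omega$ with $|S|\ge d/Q$ and $|S+S|\le Q|S|$, where $Q$ depends only on $L$. Lemma A.1[d] places $S$ in the required progression.

### 4.2 The Torus and Weak Neighborliness

For the lower bound in Corollary 1.1, choose a power of two $N\ge k$. Restrict to a copy of $\mathbf Z_N^2$ in $\mathbf T^m$, and apply Theorem 1 with $\Delta=k$. The lower bound in Corollary 1.4 is the same case of Theorem 1.

Both upper bounds come from the next lemma, which follows the fiber-by-fiber argument of [7]. For recovery of generic measures from linearly many samples, compare also Cuyt and Lee [5].

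**Lemma 4.1** *Let $1\le J\le k$. Let $\mu\ge0$ be supported on at most $k$ points of $\mathbf T^2$, of which at most $J$ share a first coordinate. Among nonnegative measures, $\mu$ is determined by its Fourier coefficients at*

$$\{(a,0):0\le a\le k\}\ \cup\ \{(a,b):1\le b\le J,\ 0\le a<\lfloor k/b\rfloor\}.$$

**Proof.** Let $\nu\ge0$ have the same coefficients. By Carathéodory's theorem, $\mu$ and $\nu$ have the same first marginal. Let $X$ be its support, and let $\mu_t,\nu_t$ be the restrictions of the two measures to the circle above $t\in X$. Then $\hat\mu_t(0)=\hat\nu_t(0)$.

Let $1\le b\le J$, and suppose that the coefficients of order $0,\dots,b-1$ agree on every fiber. By Carathéodory's theorem again, $\mu_t=\nu_t$ whenever $\mu_t$ has fewer than $b$ atoms. The remaining fibers form a set $X_b$ of size at most $\lfloor k/b\rfloor$. The data give

$$\sum_{t\in X_b}e^{-2\pi iat}\bigl(\hat\mu_t(b)-\hat\nu_t(b)\bigr)=0,\qquad0\le a<\lfloor k/b\rfloor.$$

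This Vandermonde system has only the zero solution. By induction, the coefficients agree through order $J$ on every fiber, and so $\mu=\nu$. $\square$

After symmetrization, the frequency set has size $2k+1+2\sum_{b\le J}\lfloor k/b\rfloor$. For $J=k$ this is at most $2k\log k+4k+1$, which completes Corollary 1.1.

For $J=1$ the size is $4k+1$. A uniformly chosen $k$-subset of $\mathbf Z_N^2$ has a repeated first coordinate with probability at most $\binom k2/(N+1)$. This is at most $1/(2k)$ when $N\ge k^3$, which completes Corollary 1.4.

## 5 Discussion

### 5.1 Other Decoders and Other Frequencies

Theorem 1 concerns uniqueness among all nonnegative signals. It applies to $(LP)$, to nonnegative least squares, and to any method whose guarantee requires that uniqueness. The competing signal constructed in Section 2 need not be sparse. So the theorem gives no bound for a decoder that searches only among $k$-sparse signals.

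Our proof also uses a long chain of finite subgroups. It does not settle the $N\times N$ grid with $N$ prime, or sampling at arbitrary real frequencies. Theorem 2 does apply to prime grids.

### 5.2 The Remaining Gap

We have shown that $D(\mathbf T^2,k)/k$ lies between constant multiples of $(\log\log k)^{1/3}$ and $\log k$. We have not determined its order. The exponent $1/3$ comes from the threshold $\eta\asymp L^{-3}$ in Theorem 3, and it may be improvable. Each step in Section 3.3 may take a cube root of $M$, so passing beyond $\log\log k$ would require a different iteration.

There is also an obstacle to improving the upper bound. By Lemma 2.1[b] and [c], a $k$-neighborly set in $\mathbf Z^2$ meets every coset of every sublattice of index at most $k$. Finding small sets with that property is an arithmetic analog of Danzer's problem on sets meeting every convex body of unit volume. Solan, Solomon and Weiss [20] proved that such a set must have arbitrarily many points in some convex bodies of unit volume. The aliasing found in Section 3 is a phenomenon of a similar kind.

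## Appendix

All sets below are finite nonempty subsets of an abelian group. Proofs of the following four results can be found in Chapters 2, 5 and 6 of Tao and Vu [21].

**Lemma A.1**

[a] (Balog–Szemerédi [1], Gowers [13].) *There is an absolute constant $C_0\ge1$ such that, if $Y\ge2$ and $\mathcal E(B)\ge|B|^3/Y$, then some $S\subset B$ has $|S|\ge Y^{-C_0}|B|$ and $|S+S|\le Y^{C_0}|S|$.*

[b] (Plünnecke–Ruzsa.) *If $|S+S|\le Q|S|$, then $|iS-jS|\le Q^{i+j}|S|$ for all $i,j\ge0$.*

[c] (Ruzsa's covering lemma.) *If $|S+U|\le r|S|$, then $U\subset S-S+T$ for some set $T$ with $|T|\le r$.*

[d] (Freiman.) *If $S\subset\mathbf Z$ and $|S+S|\le Q|S|$, then $S$ lies in a generalized arithmetic progression of rank at most $C$ and size at most $C|S|$, where $C$ depends only on $Q$.*

We use a standard consequence.

**Lemma A.2** *Let $Y\ge2$, $\mathcal E(B)\ge|B|^3/Y$, and $Q=Y^{C_0}$. There is $S\subset B$ with $|S|\ge|B|/Q$ and $|jS|\le Q^2j^{Q^5}|S|$ for every $j\ge1$.*

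**Proof.** Take $S$ from [a], and put $W=S-S$. By [b], $|W|\le Q^2|S|$ and $|S+2W|\le Q^5|S|$. By [c], $2W\subset W+T$ with $|T|\le Q^5$. Induction gives $jW\subset W+(j-1)T$.

An element of $(j-1)T$ is specified by $|T|$ multiplicities in $\{0,\dots,j-1\}$, so $|(j-1)T|\le j^{|T|}$. Finally, a translate of $jS$ lies in $jW$. $\square$
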